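# Federated Dropout: Critical Rate and Optimal Latency

Claude

*Autonomous unpublished manuscript*

**Abstract**—Federated dropout (FedDrop) shortens each training round by giving every device a random subnet. We determine how large the dropout rate can be, and how much total latency it can save, for smooth nonlinear networks of any fixed depth and width $n$ whose trainable weights are at the mean-field scale. With $K$ devices, dropout rate $\gamma$, $s=\gamma/(1-\gamma)$ and gradient variance $\sigma^2$, the stationarity error after $T$ rounds is
$$O\Big(\frac1T+\frac{\sigma}{\sqrt T}+\frac{s}{\sqrt{KnT}}+\frac sn\Big).$$
Matching converses show that the critical rate satisfies $1-\gamma\asymp\max\{(Kn)^{-1/2},1/n\}$. At this rate, the latency needed for a fixed accuracy falls by a factor of order $\min\{\sqrt{Kn},n\}$. For a model with $M$ weights, the least total traffic is $\Theta(M^{3/4})$, and no redrawn mask design or server optimizer improves on it under zero padding. Replacing zero padding by a completion step lowers the traffic to $\Theta(M^{1/2})$, which is optimal among all protocols. With randomized rates, completion also removes the error floor, using $O(\sqrt M\log^2M)$ weights per device and round on average.

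**Index Terms**—Federated edge learning, dropout, feature learning, convergence analysis, lower bounds.

## I. Introduction

Training neural networks at the network edge is limited by the bandwidth and the processors of the devices. Gradient compression [4] relieves the links, but each device still runs the whole model. FedDrop [2], [3] addresses both limits. In every round, a device downloads, differentiates and uploads only a random fraction $p=1-\gamma$ of the weights.

Cheaper rounds help only if their number does not grow in proportion. Xie et al. [1] formulated this tradeoff for dropout on the weights of all layers. They postulated a maximum admissible rate $\theta$ and derived a gradient variance proportional to $s=\gamma/(1-\gamma)$. Their derivation discards a Taylor remainder and does not account for the zeros padded into the gradient, and $\theta$ is left undetermined. Moreover, $p(1+s)=1$, so a round count proportional to $1+s$ cancels the saving.

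Other analyses fall into three groups. The first treats generic smooth or quadratic losses [5]–[7]. It requires mild dropout or leaves a residual error, and does not exploit the width of a network.

The second group concerns dropout of whole units. Shallow networks in the lazy regime are studied in [8], [9], and residual networks at a constant keep rate in [11]. Closest to the present work, Chizat, Marion and Yesbay [10] give a phase diagram for two-layer networks. It is governed by $1/(np)$ and $\eta/p$, with $\eta$ the step size, and both must stay bounded. For weight dropout we find that $\eta/p$ may diverge, and that the *product* of the two quantities matters.

The third group concerns dropout of individual weights. Devlin and Sanders [12] study when it disconnects a network. Yu et al. [13] observed that most weight changes made by fine-tuning can be dropped after training, and Deng et al. [14] bound the effect on one layer at a fixed input. To our knowledge, no earlier result identifies the critical rate for training a deep network with weight dropout, or the resulting optimal latency.

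This paper contributes the following.

- **Convergence analysis.** For non-IID data and unequal rates, we bound the error of FedDrop by one explicit quantity $\chi$, without a Taylor approximation or an assumption on the iterates (Theorem 1). When $\chi$ is small, FedDrop follows dropout-free training round for round (Theorem 2). The order $\chi$ is attained (Theorem 3).

- **Critical rate and optimal latency.** For $p\gg1/n$, a fixed accuracy takes $\Theta(1+1/(Knp^2))$ rounds (Theorem 4, Corollary 1). The obstruction is a birthday effect. In $T$ rounds the devices write to at most about a fraction $KTp$ of the weights, and a neuron of a subnet reads about $np$ weights. It sees no trace of the training unless $KTnp^2\gtrsim1$.

- **Optimal aggregation.** A server that completes the sparse updates to a dense matrix removes this obstruction. With randomized rates it converges exactly, at rate $\sqrt{\log n/T}$, with subnets of expected size $O(n\log^2n)$ (Theorem 5).

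Section II sets up the model, Section III analyzes convergence, and Section IV optimizes the rate and the aggregation. Section V concludes. The longer proofs are in the appendices.

## II. System Model

For a matrix $X$ with $n$ rows, write $|X|=\|X\|_F/\sqrt n$, and let $\|X\|_\infty$ be its largest absolute entry. The entrywise product is $\circ$. The squared norm of a tuple of matrices is the sum of their squared norms.

### A. Federated Learning Model

The trainable weights are $W=(W_1,\dots,W_L)$ with $W_l\in\mathbb R^{n\times n}$ and $n\ge6$, so $M=Ln^2$. Signals are $n\times q$ matrices, where $q$ counts tokens or positions. A sample $\xi$ supplies an input $h_0$ with $\|h_0\|_\infty\le1$, and
$$z_l=(A_l+W_l)h_{l-1},\qquad h_l=\Phi_l(z_1,\dots,z_l;\xi).\tag{1}$$
The sample loss $f(W;\xi)$ is $1/n$ times the sum of the entries of $h_L$.

The matrices $A_l$ are fixed, known to the devices, and never dropped. The choice $A_l=0$ is the setting of [1]. Other choices give skip connections or a frozen backbone, as in [13], [15].

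The global loss $F$ is the average of $f$ over all data. With weight decay $\lambda\in[0,1]$, the objective is $F_\lambda(W)=F(W)+\frac\lambda2\|W\|_F^2$.

**Assumption 1 (Regular layers).** There is $\kappa\ge1$ such that every $\Phi=\Phi_l(\cdot\,;\xi)$ is differentiable and, for all $z,z'$ and $\|v\|_\infty\le1$,
$$|\Phi(z)-\Phi(z')|\le\kappa|z-z'|,\qquad \|D\Phi(z)^\top v\|_\infty\le\kappa,$$
$$|(D\Phi(z)-D\Phi(z'))^\top v|\le\kappa|z-z'|.$$
For $l<L$, also $\|\Phi_l\|_\infty\le1$.

The three displayed conditions hold for row-wise maps with bounded Lipschitz derivative, and for averaging over rows. By the chain rule they are preserved, with a larger $\kappa$, under sums and compositions. The model therefore includes tanh networks, residual connections, convolutions, and cross-entropy on averaged outputs. It also includes softmax attention with $1/n$-scaled logits on bounded signals.

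**Assumption 2 (Scale).** $\|W_l^0\|_\infty\le\rho/n$ for some $\rho\ge1$. Every row and column of $A_l$ has $\ell_1$ norm at most $a$.

This is a feature-learning scale [16]: a step of constant size can move the hidden signals by a constant amount. Remark 1 and Theorem 2 relax the two parts of this assumption.

In round $t$, device $k$ uses a batch $\xi_k^t$ and has aggregation weight $\alpha_k\ge0$, with $\sum_k\alpha_k=1$. Losses and gradients are averaged over the batch.

**Assumption 3 (Sampling).** Batches are independent across rounds and independent of the masks. On the set $\mathcal V$ defined below, $\sum_k\alpha_k\nabla f(V;\xi_k^t)$ has mean $\nabla F(V)$ and variance at most $\sigma^2$.

This covers full batches, minibatches and random selection of devices. The local datasets need not resemble each other.

### B. Dropout

Device $k$ has rate $\gamma_k\in[0,1)$. Put $p_k=1-\gamma_k$ and $s_k=\gamma_k/p_k$. Each entry of its mask $m_k^t$ equals $1/p_k$ with probability $p_k$, and is $0$ otherwise. Entries are independent across weights, devices and rounds. The subnet is $m_k^t\circ W^t$.

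### C. FedDrop Framework

Each device backpropagates through its subnet. Starting from the all-ones matrix $v_L$, it computes
$$b_l=\sum_{j\ge l}(\partial_{z_l}\Phi_j)^\top v_j,\qquad v_{l-1}=\operatorname{clip}_{\Lambda_{l-1}}\big((A_l+W_l)^\top b_l\big),\qquad G_l=\frac{b_lh_{l-1}^\top}{n}.\tag{2}$$
Here $\operatorname{clip}_\Lambda$ truncates entries to $[-\Lambda,\Lambda]$. If nothing is truncated, then $G(W;\xi)=\nabla f(W;\xi)$. Proposition 1 shows that clipping can be omitted at the cost of a logarithm.

With $G_k^t=G(m_k^t\circ W^t;\xi_k^t)$ and $\eta\in(0,1]$, the server updates
$$W^{t+1}=(1-\eta\lambda)W^t-\eta\sum_k\alpha_k\,m_k^t\circ G_k^t.\tag{3}$$
The factor $m_k^t$ comes from the chain rule, and it pads the dropped entries with zeros.

Let $w_{t,u}=\eta(1-\eta\lambda)^{t-1-u}$, and fix $\tau\ge1$ with $\sum_{u<t}w_{t,u}\le\tau$ for all $t\le T$. Except in Theorem 2, we take $\lambda>0$ and $\tau=1/\lambda$, so that $T$ is unrestricted. The clipping levels are defined from the last layer downward:
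$$\Lambda_L=1,\quad \Gamma_l=\kappa\sum_{j\ge l}\Lambda_j,\quad B_l=\rho+\tau q\Gamma_l,\quad \Lambda_{l-1}=(a+B_l+1)\Gamma_l.$$
At any weights, $\|b_l\|_\infty\le\Gamma_l$ and $\|G_l\|_\infty\le q\Gamma_l/n$. On the box
$$\mathcal V=\{V:\|V_l\|_\infty\le B_l/n\text{ for all }l\},$$
the columns of $A_l+V_l$ have $\ell_1$ norm at most $a+B_l$. Hence no clipping occurs on $\mathcal V$.

Throughout, $C,c,\eta_0$ are positive constants that depend only on $L,q,\kappa,a,\rho,\tau$. **They do not depend on $n$, $K$, $T$, the dropout rates or the amount of data.** Gradients are bounded on $\mathcal V$, so we may take $\sigma\le C$.

### D. Latency Model

As in [1], each weight takes a fixed number of bits and server time is neglected. For given bandwidth shares, the latency of a device in one round is then proportional to $p_k$. For computation, this presumes that $A_l$ and $\Phi_l$ cost $O(n)$ operations. With a dense backbone, only communication is saved. The *traffic* of a run is the expected total number of weights in all its subnets.

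## III. Problem Formulation and Convergence Analysis

### A. Gradient Estimation from a Subnet

A sparse subnet is far from the full network in Frobenius norm. We use instead
$$\|E\|_\diamond=\max_{u\in[-1,1]^n}\max\{|Eu|,|E^\top u|\}\ \le\ \|E\|_{\rm op}\le\|E\|_F .$$
This is a relative of the cut norm [17]. Such norms are known to suit very sparse random matrices [18] and to control the forward pass of graph networks [19]. Here it controls both passes.

**Lemma 1.** For $V\in\mathcal V$, any $W$ and any $\xi$,
$$\sum_l|z_l(W;\xi)-z_l(V;\xi)|^2+\|G(W;\xi)-G(V;\xi)\|_F^2\le C\|W-V\|_\diamond^2.$$

*Proof.* See Appendix A. ∎

The next lemma is the main estimate. It masks a matrix that was itself assembled from earlier sparse updates, and it allows arbitrary dependence among the entries of that matrix.

**Lemma 2.** Let $nU=c_0+\sum_rc_rm^r$ entrywise, where the $m^r$ are independent $n\times n$ masks with keep probabilities $p_r$. Suppose the constants $c_0,c_r\ge0$ satisfy $c_0+\sum_rc_r\le B$ and $c_r/p_r\le J$, with $B\ge1$. Let $W$ be a random matrix with $|W_{ij}|\le U_{ij}$ for all $i,j$. If $m$ is a mask of rate $\gamma$ independent of $(W,U)$, then
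$$\mathbb E\|(m-1)\circ W\|_\diamond^2\le400\,\frac{\gamma}{1-\gamma}\,\frac{B(B+J)}{n}.$$

*Proof.* See Appendix B. ∎

Define
$$\mu=\max_k\frac{\alpha_k}{p_k},\qquad \boxed{\ \chi=\frac{1+\eta\mu}{n}\sum_k\alpha_k\frac{\gamma_k}{1-\gamma_k}\ }\tag{4}$$
In the manner of perturbed-iterate analysis [20], we compare FedDrop with a sequence that receives the same gradients without the outer masks:
$$V^0=W^0,\qquad V^{t+1}=(1-\eta\lambda)V^t-\eta\sum_k\alpha_kG_k^t.\tag{5}$$

**Lemma 3.** For every $t$, we have $V^t\in\mathcal V$ and
$$\mathbb E\|W^t-V^t\|_\diamond^2\le\frac Cn\sum_k\alpha_ks_k,\qquad \sum_k\alpha_k\mathbb E\|m_k^t\circ W^t-V^t\|_\diamond^2\le C\chi.$$

*Proof.* Membership in $\mathcal V$ follows from $\|G_l\|_\infty\le q\Gamma_l/n$. For vectors $b,h$ we have $(m-1)\circ(bh^\top)=\operatorname{diag}(b)(m-1)\operatorname{diag}(h)$. Therefore
$$\|(m-1)\circ G_l\|\le q\Gamma_l\|(m-1)/n\|\tag{6}$$
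in both $\|\cdot\|_\diamond$ and $\|\cdot\|_{\rm op}$, however $G_l$ depends on $m$. Lemma 2 with $B=1$ and $J=0$ gives $\mathbb E\|(m-1)/n\|_\diamond^2\le400s/n$. Since
$$W^t-V^t=-\sum_{u<t}w_{t,u}\sum_k\alpha_k(m_k^u-1)\circ G_k^u,$$
the first bound follows by convexity.

By (3), the entries of $W_l^t$ are bounded in absolute value by those of $U_l^t$, where
$$nU_l^t=\rho+q\Gamma_l\sum_{u<t}w_{t,u}\sum_k\alpha_km_{k,l}^u.\tag{7}$$
Apply Lemma 2 with $B=B_l$ and $J=q\Gamma_l\eta\mu$. The second bound then follows from $m\circ W-V=(m-1)\circ W+(W-V)$. ∎

### B. Convergence Analysis

Zero padding leaves sparse noise in $W^t$ that barely affects the function computed. We therefore measure accuracy by
$$\operatorname{err}(W)=\inf_V\Big\{\|\nabla F_\lambda(V)\|_F^2+\sup_\xi\sum_l|z_l(W;\xi)-z_l(V;\xi)|^2\Big\}.$$
A small value means that the full network $W$ nearly agrees, on every input and in every layer, with a near-stationary point of the dropout-free objective.

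**Theorem 1 (Convergence).** Under Assumptions 1–3, for $\eta\le\eta_0$ and every $T$,
$$\frac1T\sum_{t<T}\mathbb E\operatorname{err}(W^t)\le C\Big(\frac1{\eta T}+\eta\sigma^2+\chi\Big).\tag{8}$$
If $\alpha_k=1/K$ and $\gamma_k=\gamma$, a suitable $\eta$ makes the right side at most
$$C\Big(\frac1T+\frac\sigma{\sqrt T}+\frac s{\sqrt{KnT}}+\frac sn\Big).\tag{9}$$

**Theorem 2 (Round-for-round agreement).** Let $\lambda\in[0,1]$ and $\eta T\le\tau$. Weaken the condition on $A_l$ to $\|A_l\|_{\rm op}\le a$. Let $\bar W^t$ follow (2) and (3) without dropout, with the same initialization, step size and batches. Then, for all $t\le T$,
$$\mathbb E\sup_\xi\sum_l|z_l(W^t;\xi)-z_l(\bar W^t;\xi)|^2\le C\chi.$$

The run $\bar W^t$ is ordinary federated SGD whenever it does not reach the clipping levels, which Assumption 2 guarantees. The supremum includes unseen samples. Any guarantee on the training or test loss of that run thus transfers to FedDrop up to $C\sqrt\chi$.

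**Proposition 1 (Removing the clipping).** Under Assumptions 1 and 2, FedDrop with and without clipping produce the same $T$ rounds, except with probability at most
$$nLT\sum_k\exp\big(-c\,np_k/(1+\eta\mu)\big).$$

*Proof of Theorems 1 and 2 and Proposition 1.* See Appendix C. ∎

**Remark 1 (Other initializations).** Suppose only that $\|W_l^0\|_\infty\le1$. After $\lceil\ln n/(\eta\lambda)\rceil$ rounds, weight decay has reduced the contribution of $W^0$ to at most $1/n$ per entry. Lemma 3 holds from then on, so (8) holds for the next $T$ rounds.

For identical devices, $\chi\asymp s/n+\eta s^2/(Kn)$. The first term is the noise of reading a dense matrix through a mask. The second arises because sparsely written updates are read through another sparse mask. Neither term can be removed.

**Theorem 3 (Sharpness).** There is a problem with $\sigma=0$ that satisfies the assumptions with absolute constants and has the following property. If $\alpha_k=1/K$, $\gamma_k=\gamma\ge1/2$ and $\chi\le c$, then
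$$\liminf_{t\to\infty}\mathbb E\operatorname{err}(W^t)\ge c\chi.$$

*Proof.* See Appendix D. ∎

### C. Problem Formulation

Fix $\varepsilon\in(0,10^{-3}]$. A method *succeeds* on a problem if its output has $\operatorname{err}\le\varepsilon$ with probability at least $0.9$. For identical devices, we minimize the latency $pT$ subject to success on every problem in the class. We also minimize the traffic. For these questions the class has $\lambda=1$ and fixed constants, with $\kappa$ at least a sufficiently large absolute constant.

**Remark 2 (Unequal devices).** The sum in (4) is the allocation objective of [1]. The new factor $1+\eta\mu$ penalizes a device that has a large aggregation weight and a small subnet. After bounding $s_k$ by $1/p_k$, minimizing $\chi$ under the latency, energy and bandwidth constraints of [1] is a geometric program.

## IV. Joint Optimization of Dropout Rate and Aggregation

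### A. Lower Bounds and the Optimal Rate

In a *subnet algorithm*, the masks are drawn independently of the problem. Each device reports the loss and the gradient of its subnet. The server chooses each $W^t$, and its final output, as arbitrary randomized functions of the masks and earlier reports.

The algorithm is *zero-padding* if, in $W^t$, every weight that belonged to no earlier mask still has its initial value. For zero initialization this includes (3) with any step sizes, momentum, Adam, or coordinate-wise reweighting.

**Theorem 4 (Converse).** The following hold already for $L=q=1$, $A_1=W^0=0$, $\sigma=0$ and identical local datasets.

(a) Let the masks be those of Section II-B with a common $p$, and let $KTp\le2^{n/6}/(68n)$. If $KTnp^2\le1/40$, every zero-padding algorithm fails on some problem. If $np\le1/40$, every subnet algorithm fails on some problem.

(b) Let the masks have any distribution such that different rounds are independent and each mask keeps all weights with the same probability. This probability may depend on the device and the round. A zero-padding algorithm that succeeds on every problem has traffic at least $n^{3/2}$.

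(c) Any protocol that succeeds on every problem must be able to deliver at least $n/3$ bits to the server.

*Proof.* See Appendix E. ∎

Part (b) permits any dependence within a round. It thus covers unit dropout and random partitions of the network among the devices.

**Corollary 1.** Let $n$ be large and $K$ at most polynomial in $n$. The following hold with constants that may also depend on $\varepsilon$.

1. For $p\ge C/n$, the least number of rounds of a successful zero-padding algorithm is $\Theta\big(1+1/(Knp^2)\big)$.
2. The least latency is $\Theta(p^\star)$ times that of training without dropout. It is attained at
$$1-\gamma\asymp p^\star=\max\{(Kn)^{-1/2},\,1/n\}.$$
3. If devices may be sampled, the least traffic among the algorithms of Theorem 4(b) is $\Theta(M^{3/4})$.

FedDrop attains all three orders.

*Proof.* We have $\chi\le1/(np)+\eta/(Knp^2)$. Take $\eta=c\min\{1,Knp^2\}$ and $T=\lceil C/\eta\rceil$, so that (8) is at most $\varepsilon/10$. By Markov's inequality, a uniformly random iterate succeeds. Theorem 4(a) gives the matching lower bound on $T$.

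For statement 2, Theorem 4(a) shows that success requires either an exponentially large $pT$, or both $p>1/(40n)$ and $pT\ge\max\{p,1/(40Knp)\}$. In each case $pT\ge cp^\star$. Statement 1 attains this order at $p=Cp^\star$.

For statement 3, sample one device per round and take $p=n^{-1/2}$. Then $T=O(1)$ and the traffic is $O(n^{3/2})$. Theorem 4(b) is the converse. ∎

This identifies the maximum rate postulated in [1] as $\theta=1-\Theta(p^\star)$. For fixed $\eta$ and $T$, FedDrop reproduces dropout-free training if $p/p^\star\to\infty$, and it fails on some problem if $p/p^\star\to0$.

### B. Aggregation by Completion

To get below $M^{3/4}$ with redrawn masks, the server must assign values to weights that no device has reported. For a tuple $Z$, choose $P(Z)\in\mathcal V$ with
$$\|P(Z)-Z\|_\diamond\le2\min_{V\in\mathcal V}\|V-Z\|_\diamond.\tag{10}$$
This is a dense model of a sparse object, in the sense of [21].

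It can be computed layer by layer with a semidefinite program. Nesterov's theorem [24] states that $\min\{\operatorname{tr}D: D\text{ diagonal},\ D\succeq E^\top E\}$ lies between $\max_{u\in\{\pm1\}^n}\|Eu\|_2^2$ and $\pi/2$ times that value. The constraint on $(D,E)$ is a linear matrix inequality by the Schur complement.

To remove the floor $s/n$ as well, we apply the randomized telescoping of Rhee and Glynn [22] across dropout rates. A different use of that device for dropout appears in [23]. Let $R$ be the largest integer with $2^{-R}\ge\ln n/n$, and put $p^{(j)}=2^{j-R}$ for $0\le j\le R$.

**Algorithm 1: FedDrop with completion.** Set $Z^0=W^0$. In round $t$:

1. Compute $\hat W^t=P(Z^t)$.
2. Form $Y^t$ by one of two rules.
   - *Fixed rates.* Set $Y^t=\sum_k\alpha_km_k^t\circ G(m_k^t\circ\hat W^t;\xi_k^t)$.
   - *Random rates.* Let $X_j$ denote the same sum with fresh masks of keep probability $p^{(j)}$. For $j=1,\dots,R$, with probability $2^{-j}$ set $Y^t=X_0+2^j(X_j-X_{j-1})$. With the remaining probability set $Y^t=X_0$. Only the subnets needed are sent.
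3. Set $Z^{t+1}=(1-\eta\lambda)Z^t-\eta Y^t$.

**Theorem 5 (Completion).** Let Assumptions 1–3 hold.

(a) With fixed rates and $\eta\le\eta_0$, (8) holds for $\hat W^t$ with $\chi$ replaced by $\frac1n\sum_k\alpha_ks_k$.

(b) With random rates, each device handles $O(n\log^2n)$ weights per round in expectation. For $\eta=\min\{\eta_0,(T\ln n)^{-1/2}\}$ and every $T$,
$$\frac1T\sum_{t<T}\mathbb E\operatorname{err}(\hat W^t)\le C\sqrt{\frac{\ln n}T}.$$

*Proof.* See Appendix F. ∎

With one sampled device per round and $p=C/n$, part (a) succeeds with traffic $O(\sqrt M)$. This matches Theorem 4(c).

Part (b) gives the vanishing error that [1] sought. It reaches any accuracy $\varepsilon$ with expected per-device cost $O(n\log^3n/\varepsilon^2)$, against $O(n^2/\varepsilon^2)$ from the standard SGD guarantee. In exchange, the full model is sent in an expected fraction $2^{-R}=O(\log n/n)$ of the rounds.

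## V. Conclusion

For wide networks, the price of dropout is of order $s/n+\eta s^2/(Kn)$. FedDrop can therefore discard all but a vanishing fraction of the weights without additional rounds. Zero padding limits its traffic to order $M^{3/4}$, and completion reaches the optimal order $M^{1/2}$.

The results have the following limits.

- The constants grow rapidly with depth and with $\tau$.
- ReLU does not satisfy Assumption 1.
- Theorems 1 and 5 concern stationarity, not global optimality.
- Theorem 4(a) and (b) are worst-case statements for one gradient evaluation per subnet and independently redrawn masks. They do not cover persistent masks or several local steps.
- No experiments are reported.

## Appendix A: Proof of Lemma 1

Put $E=W-V$ and $\delta=\|E\|_\diamond$, and mark the signals at $W$ with primes. We have $\|A_l+V_l\|_{\rm op}\le a+B_l$. This is the only property of $A_l$ used in Lemmas 1–3. For an $n\times q$ matrix $X$, both $|E_lX|$ and $|E_l^\top X|$ are at most $\sqrt q\,\|X\|_\infty\delta$.

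In the forward pass, $z_l'-z_l=(A_l+V_l)(h_{l-1}'-h_{l-1})+E_lh_{l-1}'$. Hence
$$|z_l'-z_l|\le(a+B_l)|h'_{l-1}-h_{l-1}|+\sqrt q\,\delta,\qquad |h_l'-h_l|\le\kappa\sum_{j\le l}|z_j'-z_j|.$$
By induction, all these differences are at most $C\delta$.

In the backward pass, $\|D\Phi_j\|_{\rm op}\le\kappa$ and $\|v_j\|_\infty\le\Lambda_j$, and clipping is 1-Lipschitz. Hence
$$|b_l'-b_l|\le\kappa\sum_{j\ge l}\big(|v_j'-v_j|+\Lambda_j|z'-z|\big),$$
$$|v_{l-1}'-v_{l-1}|\le(a+B_l)|b_l'-b_l|+\sqrt q\,\Gamma_l\delta.$$
Downward induction from $v_L'=v_L$ bounds these by $C\delta$. Finally,
$$\|G_l'-G_l\|_F\le|b_l'-b_l|\,|h'_{l-1}|+|b_l|\,|h'_{l-1}-h_{l-1}|\le C\delta.\qquad∎$$

## Appendix B: Proof of Lemma 2

Assume $\gamma>0$. Put $p=1-\gamma$, $\omega=(B+J)/(np)$ and $\phi(x)=e^x-1-x$. The power series shows that $\phi(x)\le\phi(|x|)$, and that $\phi(rx)\le r^2\phi(x)$ for $x\ge0$ and $r\in[0,1]$.

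**Step 1: moments of $U$.** The entries of $U$ are i.i.d. The variable $U_{ij}/(p\omega)=nU_{ij}/(B+J)$ is a sum of independent terms in $[0,1]$, with total mean at most $B/(B+J)\le1$. On $[0,1]$ we have $e^x\le1+2x$ and $e^{2x}\le1+7x$. Thus
$$\mathbb Ee^{U_{ij}/(p\omega)}\le e^{2B/(B+J)}\le1+\frac{7B}{B+J}.$$
It follows that
$$np\,\mathbb E\phi(yU_{ij}/p)\le7B\omega y^2\qquad(0\le y\le1/\omega).\tag{11}$$
Since $\phi(x)\ge x^2/2$ for $x\ge0$, we also get $n\,\mathbb EU_{ij}^2/p\le14B\omega$.

**Step 2: one row.** For $u\in\{\pm1\}^n$, let $X_i(u)=\sum_j(m_{ij}-1)W_{ij}u_j$. The variable $m_{ij}-1$ is centered. It equals $\gamma/p$ with probability $p$, and $-1$ otherwise. For $x\ge0$,
$$p\phi(\gamma x)+\gamma\phi(px)\le\gamma p\,\phi(x).$$
Consequently,
$$\mathbb E[e^{yX_i(u)}\mid W,U]\le\Psi_i(y):=\prod_j\big(1+\gamma p\,\phi(|y|U_{ij}/p)\big).$$
The function $\Psi_i$ depends only on row $i$ of $U$, so the $\Psi_i$ are independent. By (11),
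$$\mathbb E\Psi_i(y)\le e^{7\gamma B\omega y^2}\qquad(|y|\le1/\omega).\tag{12}$$

**Step 3: large values.** Let $\delta=2\gamma B$ and $H(x)=\max_{|t|\le\delta}(2tx-t^2)$. Then
$$x^2=H(x)+(|x|-\delta)_+^2.$$
For every $u$, we have $|X_i(u)|\le S_i:=\sum_j|m_{ij}-1|U_{ij}$. This is a sum of independent terms, with $\mathbb ES_i\le\delta$ and
$$\operatorname{Var}S_i\le\gamma n\,\mathbb EU_{ij}^2/p\le14\gamma B\omega.$$
Hence $\mathbb E\max_u(|X_i(u)|-\delta)_+^2\le14\gamma B\omega$.

**Step 4: moderate values.** Let $\nu=1/(56\gamma B\omega)$. We claim that
$$\mathbb E\max_u\frac1n\sum_iH(X_i(u))\le3/\nu.\tag{13}$$
If $\nu\delta^2<1$, the inequality $H(x)\le2\delta|x|$ bounds the left side by $2\delta^2<2/\nu$.

Now let $\nu\delta^2\ge1$. For $x\ge0$, the maximizer defining $H$ is $t^*=\min\{x,\delta\}$. On $[t^*,t^*+\nu^{-1/2}]\subseteq[0,2\delta]$ we have $2tx-t^2\ge H(x)-1/\nu$. By symmetry, for all real $x$,
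$$e^{\nu H(x)}\le e\sqrt\nu\int_{-2\delta}^{2\delta}e^{2\nu tx-\nu t^2}\,dt.$$
In this range $|2\nu t|\le1/(7\omega)$, so (12) gives $\mathbb E\Psi_i(2\nu t)\le e^{\nu t^2/2}$. Given $(W,U)$, the $X_i(u)$ are independent. Using this first, and then the independence of the $\Psi_i$, we obtain
$$\mathbb Ee^{\nu\sum_iH(X_i(u))}\le\prod_i\Big(e\sqrt\nu\int_{-2\delta}^{2\delta}e^{-\nu t^2}\,\mathbb E\Psi_i(2\nu t)\,dt\Big)\le(e\sqrt{2\pi})^n\le7^n.$$
Sum over the $2^n$ vectors $u$ and apply Jensen's inequality. Since $\ln14<3$, this proves (13).

**Step 5: conclusion.** A convex function on the cube is maximized at a vertex. Steps 3 and 4 therefore give
$$\mathbb E\max_{u\in[-1,1]^n}|((m-1)\circ W)u|^2\le182\,\gamma B\omega.$$
The same holds for the transpose. Adding the two bounds proves the lemma. ∎

## Appendix C: Proofs of Theorems 1 and 2 and Proposition 1

**Lemma 4.** Let $V^{t+1}=V^t-\eta(g_t+e_t)$ remain in $\mathcal V$. Suppose that, given the past, $g_t$ has mean $\nabla F_\lambda(V^t)$ and variance at most $\sigma^2$. If $\mathbb E\|e_t\|_F^2\le\Delta$ and $\eta\le\eta_0$, then
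$$\frac1T\sum_{t<T}\mathbb E\|\nabla F_\lambda(V^t)\|_F^2\le C\Big(\frac1{\eta T}+\eta\sigma^2+\Delta\Big).$$

*Proof.* By Lemma 1, $F_\lambda$ is $\beta$-smooth on the convex set $\mathcal V$ for some $1\le\beta\le C$. Put $\eta_0=1/(4\beta)$ and $d_t=\nabla F_\lambda(V^t)$. Then
$$F_\lambda(V^{t+1})\le F_\lambda(V^t)-\eta\langle d_t,g_t+e_t\rangle+\beta\eta^2\big(\|g_t\|_F^2+\|e_t\|_F^2\big).$$
Using $-\langle d_t,e_t\rangle\le\frac14\|d_t\|_F^2+\|e_t\|_F^2$, we get
$$\mathbb EF_\lambda(V^{t+1})\le\mathbb EF_\lambda(V^t)-\tfrac\eta2\mathbb E\|d_t\|_F^2+\beta\eta^2\sigma^2+\tfrac54\eta\Delta.$$
The diameter of $\mathcal V$ and the gradient on it are at most $C$, so $F_\lambda$ varies by at most $C$ there. Summing over $t$ proves the claim. ∎

**Proof of Theorem 1.** Recursion (5) has the form in Lemma 4, with
$$g_t=\lambda V^t+\sum_k\alpha_k\nabla f(V^t;\xi_k^t),\qquad e_t=\sum_k\alpha_k\big(G_k^t-G(V^t;\xi_k^t)\big).$$
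Lemmas 1 and 3 give $\mathbb E\|e_t\|_F^2\le C\chi$. They also give
$$\mathbb E\operatorname{err}(W^t)\le\mathbb E\|\nabla F_\lambda(V^t)\|_F^2+C\chi.$$
This proves (8).

For identical devices, $1/p=1+s$ yields $\chi\le2s/n+\eta s^2/(Kn)$. The choice $\eta=\min\{\eta_0,[T(\sigma^2+s^2/(Kn))]^{-1/2}\}$ gives (9). ∎

**Proof of Theorem 2.** Both $V^t$ and $\bar W^t$ lie in $\mathcal V$. With the same $e_t$, Lemma 1 gives
$$\|V^{t+1}-\bar W^{t+1}\|_F\le(1+C\eta)\|V^t-\bar W^t\|_F+\eta\|e_t\|_F.$$
Taking $L^2$ norms and iterating yields $\mathbb E\|V^t-\bar W^t\|_F^2\le C\tau^2e^{2C\tau}\chi$. By Lemma 3, $\mathbb E\|W^t-\bar W^t\|_\diamond^2\le C\chi$. Lemma 1 completes the proof. ∎

**Proof of Proposition 1.** Let $S$ be a column sum of $m_{k,l}^t\circ U_l^t$, with $U_l^t$ from (7). Use the notation of Appendix B, so that $B=B_l$ and $\omega\le C(1+\eta\mu)/(np_k)$. For $0\le y\le1/\omega$, (11) gives
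$$\mathbb Ee^{yS}=\big(1+y\mathbb EU_{ij}+p_k\mathbb E\phi(yU_{ij}/p_k)\big)^n\le e^{yB+7B\omega y^2}.$$
Taking $y=1/(14B\omega)$ yields $\Pr(S>B+1)\le e^{-1/(28B\omega)}$.

Take a union bound over columns, layers, devices and rounds. Outside the exceptional event, every argument of a clip has entries at most $(a+B_l+1)\Gamma_l=\Lambda_{l-1}$ in absolute value. The clipped run then never clips, so the two runs coincide. ∎

## Appendix D: Proof of Theorem 3

In this appendix and the next, $L=q=\lambda=1$, $A_1=W^0=0$ and $h_0=\mathbf 1$. All devices hold the same single sample. Thus $z(W)=W\mathbf1$. The vector $r=\nabla F_\lambda(V)\mathbf1$ satisfies $|r|\le\|\nabla F_\lambda(V)\|_F$.

Take $f=\frac1n\sum_i\psi(z_i)$ with $\psi'(x)=-1-\frac12\min\{|x-1|,1\}$. Then $r_i=z_i+\psi'(z_i)$, so $|r_i|\ge|z_i-1|/2$. Hence
$$|z(W)-\mathbf1|\le3\sqrt{\operatorname{err}(W)}.$$
The rows have the same law. It therefore suffices to prove $\liminf_t\mathbb E[z_1(W^t)-1]\ge c\sqrt\chi$.

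For a fresh mask $m$, put $\tilde z=\sum_jm_{1j}W^t_{1j}$ and $\bar m=\frac1n\sum_jm_{1j}$. By (3),
$$\mathbb E[z_1(W^{t+1})-1]=(1-\eta)\mathbb E[z_1(W^t)-1]+\tfrac\eta2\mathbb E\big[\bar m\min\{|\tilde z-1|,1\}\big].\tag{14}$$

Because $1\le-\psi'\le3/2$, we have $Y\le W^t\le\frac32Y$ entrywise, where
$$nY=K^{-1}\sum_{u<t}w_{t,u}\sum_km_k^u.$$
As $t\to\infty$, $n^2\mathbb EY_{ij}^2\to1+\eta s/((2-\eta)K)$.

Let $\tilde z'$ be defined with a second independent mask, and put $X=\tilde z-\tilde z'$. Since $s\ge1/(2p)$, for all large $t$
$$\mathbb EX^2=2s\sum_j\mathbb E(W_{1j}^t)^2\ge c\chi.$$
Apply (12) with $U=\frac32Y$, $B=\frac32$ and $J=3\eta/(2Kp)$. Here $\omega\le3\chi\le1$, and the choices $y=\pm\omega^{-1/2}$ give $\mathbb EX^4\le C\chi^2$.

The Paley–Zygmund inequality for $X^2$ and the triangle inequality now give
$$\Pr\big(|\tilde z-1|\ge c_1\sqrt\chi\big)\ge c_1$$
for an absolute constant $c_1\in(0,1)$. By Chebyshev's inequality, $\Pr(\bar m<1/2)\le4s/n\le4\chi$.

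If $\chi\le c_1/8$, the last expectation in (14) is therefore at least $c_1^2\sqrt\chi/4$ for all large $t$. Iterating (14) proves the claim. ∎

## Appendix E: Proof of Theorem 4

Let $\psi_1(x)=-x$. Define $\psi_0$ by $\psi_0(0)=0$ and $\psi_0'(x)=\min\{0,\max\{-1,4x-2\}\}$. The two functions agree on $(-\infty,1/4]$. For $b\in\{0,1\}$, the map $x\mapsto x+\psi_b'(x)$ has slope at least one. It vanishes at $x_b$, where $x_0=2/5$ and $x_1=1$. Hence
$$|x-x_b|\le|x+\psi_b'(x)|.\tag{15}$$

**Proof of (a).** Define an activation by $\zeta(0)=0$ and $\zeta'(x)=\min\{1,(2-|x|)_+\}$. It is 1-Lipschitz, bounded by $3/2$, and equal to the identity on $[-1,1]$. Put $o(W)=\frac1n\sum_i\zeta(z_i(W))$, and consider the two problems $f=\psi_b(o(W))$.

*No output solves both problems.* At any $V$, let $d=-\psi_b'(o(V))\in[0,1]$. Then $r_i=z_i-d\zeta'(z_i)$. Checking the ranges $z_i\ge d$, $-1\le z_i<d$ and $z_i<-1$ gives $|z_i-d|\le2|r_i|$. Thus $|o(V)-d|\le2|r|$, and (15) yields $|o(V)-x_b|\le2|r|$. Therefore
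$$|o(W)-x_b|\le3\sqrt{\operatorname{err}(W)}.$$
Since $6\sqrt\varepsilon<3/5$, no $W$ has error at most $\varepsilon$ on both problems.

*The reports are likely to coincide.* For a zero-padding algorithm, call a row of a mask *active* if it keeps a weight that some earlier round also kept. For a general subnet algorithm, call it active if it keeps any weight. In both cases, an inactive row has $z_i=0$ in the subnet.

The rows of a given mask are active independently, with a probability $\pi\le np$. In the zero-padding case, also $\pi\le KTnp^2$. Under the respective hypothesis, $\pi\le1/40$, so $6e\pi\le1/2$. By the Chernoff bound, the probability that some mask has more than $n/6$ active rows is at most
$$KT(6e\pi)^{n/6}\le KT\cdot17np\cdot2^{1-n/6}\le1/2.$$

Outside this event, every subnet has $o\le1/4$, where $\psi_0$ and $\psi_1$ have the same value and derivative. Run the algorithm on both problems with the same randomness. By induction over rounds, all reports coincide, and so do the outputs. The two success probabilities therefore sum to at most $3/2$, and one of them is below $0.9$.

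**Proof of (b).** Draw $b\in\{0,1\}^n$ uniformly, and take $f=\frac1n\sum_i\psi_{b_i}(z_i)$. By (15),
$$|z(W)-(x_{b_i})_i|\le2\sqrt{\operatorname{err}(W)}.$$
Decode $b_i$ by rounding $z_i(W)$ to the nearer of $x_0$ and $x_1$. An output with error at most $\varepsilon$ gets at most a fraction $4\varepsilon/0.09\le0.045$ of the bits wrong. Success on every problem thus implies an expected bit error rate of at most $0.145$.

Say that row $i$ *collides* if one of its weights is kept in two different rounds. Let $\pi_t$ be the sum of the keep probabilities in round $t$. The traffic is then $N=n^2\sum_t\pi_t$. By independence across rounds, the expected number of colliding rows is at most
$$n^2\sum_{u<t}\pi_u\pi_t\le\frac{N^2}{2n^2}.$$

A row that does not collide has $z_i=0$ in every subnet. Given the masks and the server's randomness, the whole run therefore depends only on the bits of the colliding rows. Every other bit is decoded wrongly with probability $1/2$. Hence
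$$\tfrac12\Big(1-\frac{N^2}{2n^3}\Big)\le0.145,$$
which gives $N\ge n^{3/2}$.

**Proof of (c).** Use the problems of part (b). Apply Fano's inequality to each bit, and use concavity of the binary entropy $H_2$. The messages received by the server must then carry at least $n(1-H_2(0.145))\ge n/3$ bits of information about $b$. ∎

## Appendix F: Proof of Theorem 5

By (10), every $V\in\mathcal V$ satisfies
$$\|\hat W^t-V\|_\diamond\le3\|Z^t-V\|_\diamond.\tag{16}$$
Since $\hat W^t\in\mathcal V$, Lemma 2 with $J=0$ shows that a fresh mask satisfies
$$\mathbb E\|(m-1)\circ\hat W^t\|_\diamond^2\le Cs/n.\tag{17}$$

**Proof of (a).** Define $V^t$ by (5), with $G_k^t$ now evaluated at $m_k^t\circ\hat W^t$. The first bound of Lemma 3 does not depend on where the gradients are evaluated, so it applies to $Z^t-V^t$. Together with (16) and (17), it gives
$$\mathbb E\|\hat W^t-V^t\|_\diamond^2+\sum_k\alpha_k\mathbb E\|m_k^t\circ\hat W^t-V^t\|_\diamond^2\le\frac Cn\sum_k\alpha_ks_k.$$
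The proof of Theorem 1 now applies with this quantity in place of $\chi$.

**Proof of (b).** We use two published facts about $n\times n$ random matrices.

- If $X$ has i.i.d. centered entries and rows $X_{i\cdot}$, then $\mathbb E\|X\|_{\rm op}^2\le C\,\mathbb E\max_i\|X_{i\cdot}\|_2^2$ [25, Cor. 2.2].
- Martingale differences $D_u$ satisfy $\mathbb E\|\sum_uD_u\|_{\rm op}^2\le C\ln n\sum_u\mathbb E\|D_u\|_{\rm op}^2$. This is the standard consequence of the 2-uniform smoothness of the Schatten norm of order $2\ln n$ [26].

*Cost.* The expected fraction of the weights handled in one round is
$$p^{(0)}+\sum_{j=1}^R2^{-j}\big(p^{(j)}+p^{(j-1)}\big)=(1+3R/2)\,p^{(0)}=O(\log^2n/n).$$

*Mean.* Let $\bar G=\sum_k\alpha_k\nabla f(\hat W^t;\xi_k^t)$. Since $p^{(R)}=1$ and $\hat W^t\in\mathcal V$, we have $X_R=\bar G$. The expectation of $Y^t$ over the level and the masks therefore telescopes to $\bar G$. Thus $D_t=Y^t-\nabla F(\hat W^t)$ is a martingale difference.

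*Second moment.* Let $p\ge\ln n/n$, and let $N_i$ be the number of weights kept in row $i$ of a mask. Then
$$\mathbb E\max_iN_i\le\ln(n\,\mathbb Ee^{N_1})\le\ln n+2np\le3np.$$
Row $i$ of $(m-1)/n$ has squared norm at most $N_i/(np)^2+1/n$. The first fact gives $\mathbb E\|(m-1)/n\|_{\rm op}^2\le C/(np)$.

Combining this with (6), (17) and Lemma 1 yields
$$\mathbb E\|X_j-\bar G\|_{\rm op}^2\le\frac C{np^{(j)}}.$$
Therefore
$$\mathbb E\|D_t\|_{\rm op}^2\le C\sigma^2+C\sum_{j=0}^R\frac{2^{-j}4^j}{np^{(j)}}=C\sigma^2+\frac{C(R+1)}{np^{(0)}}\le C.$$

*Descent.* Define $V^0=W^0$ and $V^{t+1}=(1-\eta\lambda)V^t-\eta\nabla F(\hat W^t)$. This sequence stays in $\mathcal V$, and
$$Z^t-V^t=-\sum_{u<t}w_{t,u}D_u,\qquad\sum_{u<t}w_{t,u}^2\le\eta/\lambda.$$
The second fact and (16) give $\mathbb E\|\hat W^t-V^t\|_\diamond^2\le C\eta\ln n$.

Apply Lemma 4 with $g_t=\nabla F_\lambda(V^t)$ and $e_t=\nabla F(\hat W^t)-\nabla F(V^t)$. Lemma 1 bounds both $e_t$ and the difference of the signals. We obtain
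$$\frac1T\sum_{t<T}\mathbb E\operatorname{err}(\hat W^t)\le C\Big(\frac1{\eta T}+\eta\ln n\Big),$$
and the stated step size completes the proof. ∎

## References

[1] S. Xie, D. Wen, X. Liu, C. You, T. Ratnarajah, and K. Huang, "Federated dropout: Convergence analysis and resource allocation," arXiv:2501.00379.

[2] S. Caldas, J. Konečný, H. B. McMahan, and A. Talwalkar, "Expanding the reach of federated learning by reducing client resource requirements," arXiv:1812.07210.

[3] D. Wen, K.-J. Jeon, and K. Huang, "Federated dropout—A simple approach for enabling federated learning on resource constrained devices," *IEEE Wireless Commun. Lett.*, 2022.

[4] T. Vogels, S. P. Karimireddy, and M. Jaggi, "PowerSGD: Practical low-rank gradient compression for distributed optimization," *NeurIPS*, 2019.

[5] A. Khaled and P. Richtárik, "Gradient descent with compressed iterates," arXiv:1909.04716.

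[6] B. Yuan et al., "Distributed learning of fully connected neural networks using independent subnet training," *Proc. VLDB Endow.*, 2022.

[7] E. Shulgin and P. Richtárik, "Towards a better theoretical understanding of independent subnetwork training," arXiv:2306.16484.

[8] P. Mianjy and R. Arora, "On convergence and generalization of dropout training," *NeurIPS*, 2020.

[9] F. Liao and A. Kyrillidis, "On the convergence of shallow neural network training with randomly masked neurons," arXiv:2112.02668.

[10] L. Chizat, P. Marion, and Y. Yesbay, "Phase diagram of dropout for two-layer neural networks in the mean-field regime," arXiv:2510.07554.

[11] J. Maass and L. Chizat, "Dropout and random gradient masking are asymptotically equivalent in large ResNets," arXiv:2607.16761.

[12] F. Devlin and J. Sanders, "Dropout neural network training viewed from a percolation perspective," arXiv:2512.13853.

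[13] L. Yu, B. Yu, H. Yu, F. Huang, and Y. Li, "Language models are Super Mario: Absorbing abilities from homologous models as a free lunch," *ICML*, 2024.

[14] W. Deng et al., "DARE the extreme: Revisiting delta-parameter pruning for fine-tuned models," *ICLR*, 2025.

[15] C. Lee, K. Cho, and W. Kang, "Mixout: Effective regularization to finetune large-scale pretrained language models," *ICLR*, 2020.

[16] G. Yang and E. J. Hu, "Tensor Programs IV: Feature learning in infinite-width neural networks," *ICML*, 2021.

[17] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, 1999.

[18] O. Guédon and R. Vershynin, "Community detection in sparse networks via Grothendieck's inequality," *Probab. Theory Related Fields*, 2016.

[19] R. Levie, "A graphon-signal analysis of graph neural networks," *NeurIPS*, 2023.

[20] H. Mania et al., "Perturbed iterate analysis for asynchronous stochastic optimization," *SIAM J. Optim.*, 2017.

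[21] O. Reingold, L. Trevisan, M. Tulsiani, and S. Vadhan, "Dense subsets of pseudorandom sets," *FOCS*, 2008.

[22] C.-H. Rhee and P. W. Glynn, "Unbiased estimation with square root convergence for SDE models," *Oper. Res.*, 2015.

[23] J. Blanchet, Y. Kang, J. L. Montiel Olea, V. A. Nguyen, and X. Zhang, "Machine learning's dropout training is distributionally robust optimal," arXiv:2009.06111.

[24] Y. Nesterov, "Semidefinite relaxation and nonconvex quadratic optimization," *Optim. Methods Softw.*, 1998.

[25] Y. Seginer, "The expected norm of random matrices," *Combin. Probab. Comput.*, 2000.

[26] K. Ball, E. A. Carlen, and E. H. Lieb, "Sharp uniform convexity and smoothness inequalities for trace norms," *Invent. Math.*, 1994.
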